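# Removing the Feature Count from the I/O Cost of Approximate Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Alman and Song approximates attention on $n$ tokens of dimension $d$ by expanding each token into $r=\binom{d+g}{g}$ polynomial features. Papp, Sobczyk and Zouzias showed that it can be executed with the optimal $O(nd)$ I/Os when the fast memory size $M$ is about $dr$. For smaller $M$, their upper and lower bounds are at least of order $nrd/M$. We show that different algorithms avoid this cost. For $d$ up to order $\log n/(\log\log n)^2$, we reach inverse-polynomial error with $O(nd\log 2d)$ I/Os and only $O(d)$ words of fast memory. At slightly lower precision, a randomized variant attains the optimal $O(nd)$. In the entire Alman–Song regime, we reduce both time and I/O to $n\,r^{o(1)}\operatorname{polylog} n$ with constant fast memory. The algorithms replace the features of a token by a few table lookups. We also prove a nearly matching lower bound for lookup algorithms of this kind.

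## 1 Introduction

Attention [1] is the operation through which the tokens of a transformer exchange information. Its input consists of matrices $Q,K,V\in[-1,1]^{n\times d}$ with rows $q_i,k_j,v_j$, and an integer $\beta\ge1$ that bounds the scores. Row $i$ of its output is

$$\operatorname{Att}(Q,K,V)_i=\frac{\sum_j e^{\beta\langle q_i,k_j\rangle/d}\,v_j}{\sum_j e^{\beta\langle q_i,k_j\rangle/d}}.$$

Queries and keys with entries of size $B$ and the usual scaling $1/\sqrt d$ correspond to $\beta\approx B^2\sqrt d$.

Direct evaluation takes quadratic time in $n$, and it also moves a quadratic amount of data. With $M\ge d^2$ words of fast memory, FlashAttention [2] makes $O(n^2d^2/M)$ transfers. This is optimal for the standard computation [3].

Alman and Song [4] avoid the quadratic cost by replacing the exponential with a polynomial of degree $g$. Each token then has $r=\binom{d+g}{g}$ features, and the running time is about $nrd$. If $d=O(\log n)$, $\beta=o(\log n)$ and the error is $n^{-O(1)}$, then $g=o(\log n)$ and $r=n^{o(1)}$. We call this the *Alman–Song regime*.

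Papp, Sobczyk and Zouzias [5] analyzed the I/O cost of this algorithm. It is $\Theta(nd)$ when $M=\Omega(dr)$. For smaller memories, they prove nearly matching upper and lower bounds, all of which are $\Omega(nrd/M)$. They stress that these lower bounds concern one algorithm, and that $r$ can be prohibitively large. This leaves open whether the problem itself requires a large cache or a large number of transfers.

In this work we show that it requires neither. Polynomial approximation can be used without ever forming the features of a token.

### 1.1 Contributions

Logarithms are binary, $L=\log n$, and $\tilde O$ hides factors polynomial in $L$. Our bounds depend on how $d$ compares with $L$. We consider three nested ranges:

- **Case I:** $d\le L/(20\log^2L)$.
- **Case II:** $d=O(L)$, which contains the Alman–Song regime.
- **Case III:** $d\le L^{O(1)}$.

In Case I, a cache that holds a constant number of tokens brings us within a factor $O(\log\log n)$ of the cost of writing the output.

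**Theorem 1.1 (Case I).** *Let $d\le L/(20\log^2L)$, $\beta\le n^{1/(20d)}$ and $\epsilon\ge n^{-O(1)}$. With $O(d)$ words of fast memory, Approximate Attention with error $\epsilon$ can be solved deterministically with*

$$O(nd\log 2d)$$

*I/Os, in time $O(nd^2\log^2 2d)$. If $\epsilon\ge n^{-1/\log L}$, a randomized algorithm with failure probability at most $1/n$ uses $O(nd)$ I/Os, which is optimal.*

In the other two cases, we assume that $\beta$ and $\log(1/\epsilon)$ are at most $L^{O(1)}$. Then the same holds for the degree $g$ (Section 2.2).

**Theorem 1.2 (Case II).** *Fix $\delta\in(0,1)$ and let $d=O(L)$. Approximate Attention can be solved deterministically, with $O(1)$ words of fast memory, in time and I/O*

$$\tilde O\Big(n\cdot 2^{O\left(g\,n^{-(1-\delta)/d}\right)}\Big).$$

**Corollary 1.3.** *Let $\epsilon\ge n^{-O(1)}$.*

1. *Throughout the Alman–Song regime, the time and I/O are $\tilde O(n\,r^{o(1)})$.*
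2. *If $\beta=O(L)$ and $d\le(1-\delta)L/\log L$ for a constant $\delta>0$, they are $\tilde O(n)$.*

In larger dimension, we replace the factor $r\ge(d/g)^g$ by roughly $(d/L)^g$.

**Theorem 1.4 (Case III).** *Let $d\le L^{O(1)}$. For an absolute constant $C$, Approximate Attention can be solved deterministically, with $O(1)$ words of fast memory, in time and I/O*

$$\tilde O\big(n\,(C+Cd/L)^g\big).$$

All our algorithms answer a query by reading tables at addresses that are computed coordinate by coordinate. Section 2.3 defines these *coordinatewise lookup schemes*. Within this class, the exponents in Theorems 1.2 and 1.4 are essentially the right ones.

**Theorem 1.5.** *Let $\beta=1$ and $\epsilon=1/n$, so that $g=O(L/\log L)$. Let $L/\log L\le d\le L^{O(1)}$ and $S\ge n$. Every coordinatewise lookup scheme with at most $S$ cells per table and $L^{O(1)}$ bits per cell makes at least*

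$$\big(1-S^{-1/d}\big)^{-h}\big/L^{O(1)}$$

*lookups per query, where $h=\lfloor L/(4\log(dL))\rfloor=\Omega(g)$.*

**Table 1.** Summary of the bounds.

| Regime | Fast memory | Upper bound | Lower bound |
|---|---|---|---|
| Case I, $\epsilon\ge n^{-1/\log L}$ | $O(d)$ | $O(nd)$, randomized | $\Omega(nd)$ |
| Case I, $\epsilon\ge n^{-O(1)}$ | $O(d)$ | $O(nd\log2d)$ | $\Omega(nd)$ |
| Case II | $O(1)$ | $\tilde O\big(n\,2^{O(gn^{-(1-\delta)/d})}\big)$ | $n\,2^{\Omega(gn^{-1/d})}$ † |
| Case III | $O(1)$ | $\tilde O\big(n(C+Cd/L)^g\big)$ | $n\,(d/L)^{\Omega(g)}$ † |

† Lookups, up to polylogarithmic factors, in the setting of Theorem 1.5 with $S=n$.

### 1.2 Parameters and discussion

Table 2 compares the I/O cost per token for $\beta=1$, $\epsilon=1/n$ and a cache of polylogarithmic size.

**Table 2.** I/Os per token.

| Dimension | Algorithms of [5] | This work |
|---|---|---|
| $d=\sqrt L$ | $2^{\Theta(\sqrt L\log L)}$ | $O(\sqrt L\log L)$ |
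| $d=L/(2\log L)$ | $2^{\Theta(L/\log L)}$ | $L^{O(1)}$ |
| $d=\Theta(L)$ | $2^{\Theta(L\log\log L/\log L)}$ | $2^{O(L/\log L)}$ |

For these parameters, coordinatewise lookup schemes with tables of size $\tilde O(n)$ have a sharp threshold at $d=L/\log L$. Below $(1-\delta)$ times this value, $L^{O(1)}$ lookups suffice. Above $(1+\delta)$ times this value, Theorem 1.5 requires $2^{L^{\Omega(1)}}$ lookups.

The score bound $n^{1/(20d)}$ in Case I exceeds every polynomial in $L$. Theorem 1.1 therefore covers the usual scaling with entries of polylogarithmic size.

The work closest to ours in technique is on multipoint evaluation. Kedlaya and Umans [6] evaluate a polynomial by tabulating it modulo small primes. Later work uses interpolation along curves [7, 8], allows many variables [9], and treats real inputs [10]. The nearly-linear-time algorithms in this line are designed for polynomials of bounded individual degree, and their bounds contain the size $(g+1)^d$ of a full grid. Part 2 of Corollary 1.3 lies in the range where this grid is affordable, and should be regarded as an application of the idea of [6].

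Our main bounds need more than that idea. Theorem 1.1 removes almost all of its polylogarithmic overhead. Theorem 1.2 also applies when the grid is far too large, as happens for $d=\Theta(L)$ and any growing $g$. For comparison, evaluation through fast matrix multiplication, as in [11], still forms about $\sqrt r$ numbers per point.

The fast Gauss transform [12] shortens the expansions by localizing them to boxes, but keeps a factor exponential in $d$ per point. Other recent work concerns unbounded scores in fixed dimension [13, 14], or the space needed for streaming attention [15]. None of our results uses a hardness hypothesis.

## 2 Preliminaries

### 2.1 Approximate attention

**Problem 2.1 (Approximate Attention [4]).** Given $Q,K,V,\beta$ and $\epsilon\in(0,1)$, output a matrix whose entries are within $\epsilon$ of those of $\operatorname{Att}(Q,K,V)$.

The input entries are multiples of $2^{-\ell}$, where $\ell=O(\log(n\beta/\epsilon))$. This loses no generality, because rounding them changes the output by $O(\beta2^{-\ell})$. We assume throughout that $n$ is sufficiently large.

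Write $\bar v_j=(v_j,1)$. For a query $q$, let $N$ be any positive multiple of $\sum_je^{\beta\langle q,k_j\rangle/d}\bar v_j$. The desired outputs are the ratios $N_c/N_{d+1}\in[-1,1]$. If $\|\tilde N-N\|_\infty\le\frac\epsilon8N_{d+1}$, then

$$\left|\frac{\tilde N_c}{\tilde N_{d+1}}-\frac{N_c}{N_{d+1}}\right|\le\frac{2\|\tilde N-N\|_\infty}{\tilde N_{d+1}}\le\frac\epsilon2. \tag{1}$$

It therefore suffices to compute such a vector $\tilde N$ for every query.

### 2.2 The algorithm of Alman and Song

Let $P$ be a polynomial of degree $g\ge1$ with $|P(x)-e^x|\le\frac\epsilon8e^x$ on $[-\beta,\beta]$. The Taylor polynomial has relative error at most $e^{2\beta}\beta^{g+1}/(g+1)!$, so we can take

$$g=O\left(\beta+\frac{\log(1/\epsilon)}{\log\big(2+\log(1/\epsilon)/\beta\big)}\right).$$

Our proofs apply to any such $P$ whose degree and rational coefficient lengths are $L^{O(1)}$. Expanding gives

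$$P(\beta\langle q,k\rangle/d)=\sum_{|\alpha|\le g}C_\alpha q^\alpha k^\alpha .$$

The algorithm of [4] first computes the $r$ moments $H_\alpha=\sum_jk_j^\alpha\bar v_j$. It then evaluates $\sum_\alpha C_\alpha H_\alpha q^\alpha$ at every query.

### 2.3 Model of computation

We use a word RAM with words of $\Theta(\log n)$ bits and the usual integer operations. It has $M$ words of fast memory and unlimited slow memory, and one I/O moves one word. Distinct input or output entries occupy distinct words, so every algorithm makes $\Omega(nd)$ I/Os. An algorithm with running time $T$ can be executed with $O(T)$ I/Os and $M=O(1)$.

The lower bounds of [5] concern red-blue pebblings [16] of the fixed computation graph of Section 2.2. Our algorithms perform a different computation, so these bounds do not apply to them.

**Definition 2.2.** A *coordinatewise lookup scheme* with $t$ lookups consists of $t$ tables and fixed address maps

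$$\psi_\sigma(q)=\big(\psi_{\sigma,1}(q_1),\dots,\psi_{\sigma,d}(q_d)\big),\qquad \sigma=1,\dots,t,$$

where $q_a$ is coordinate $a$ of the query. If $\psi_{\sigma,a}$ takes $S_{\sigma,a}$ values, table $\sigma$ has $\prod_aS_{\sigma,a}$ cells. The cell contents are arbitrary functions of $(K,V)$. The answer to $q$ is an arbitrary function of $q$ and the $t$ addressed cells, and must always have error at most $\epsilon$.

For example, the Alman–Song algorithm uses $r$ tables with one cell each.

## 3 The I/O Cost of Approximate Attention with Lookup Tables

We first describe the common plan and prove Theorem 1.1. We then derive Theorems 1.2 and 1.4 from a key lemma. The key lemma and the lower bound are proved in Appendices A and B.

### 3.1 Intuition: table design

Our algorithms have three phases:

1. **Scatter.** Each key adds its value to a few cells of a grid.
2. **Transform.** The grid is converted to moments, and the moments to a table of polynomial values.
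3. **Gather.** Each query combines a few cells of that table.

Only the second phase handles features, and it never touches a token. The task is to keep both the grid and the number of cells per token small.

Chinese remaindering provides such grids [6], but it meets two obstacles. First, an exact value of a degree-$g$ polynomial has about $g\ell$ bits, although we need only $O(\ell)$ of them. In Case I we avoid this loss by cutting each coordinate into chunks of doubling length, as in Brent's method for the exponential function [17]. Long chunks make small contributions, so they are needed only in low powers.

Second, repeated Chinese remaindering does not bring the primes below about $g$. When $d=\Theta(L)$, however, we can afford only a constant number of grid points per axis. In Cases II and III we split the degree among several blocks of variables and interpolate in each block separately. The grid then has to accommodate only the degree of one block.

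### 3.2 Case I: proof of Theorem 1.1

**Parameters.** Here $\ell=O(L)$. Let $b=\lfloor L/(8d)\rfloor$, and let $J$ be the least positive integer with $2^Jb\ge\ell$. Set

$$\lambda=\Big\lfloor\frac{L}{8dJ}\Big\rfloor,\qquad \Lambda=\Big\lceil2\log\frac1\epsilon+\frac L{\log L}\Big\rceil=O(L).$$

For large $n$, the hypotheses give

$$J\le\log d+O(1)\le\log L,\qquad\lambda\ge2\log L,\qquad\beta\le2^{b/2}/12,\qquad2^{-\Lambda/2}=o(\epsilon).$$

**Chunks.** Let $\omega_\nu=2^{\nu-1}b$. Write each query or key $x$ as $x=u+\xi(X)$, where

$$u_a=2^{-b}\lfloor2^bx_a\rfloor,\qquad\xi(X)_a=\sum_{\nu=1}^JX_{a,\nu}\,2^{-2\omega_\nu}.$$

The integer $X_{a,\nu}\in[0,2^{\omega_\nu})$ consists of the binary places $\omega_\nu+1,\dots,2\omega_\nu$ of $x_a-u_a$. We call $u$ the *corner* of $x$ and $X=X(x)$ its *chunk vector*. There are at most $2^{(b+2)d}\le n^{1/8+o(1)}$ corners.

For $\alpha\in\mathbb N^{d\times J}$, put $\|\alpha\|=\sum_{a,\nu}\omega_\nu\alpha_{a,\nu}$. Every chunk vector satisfies $X^\alpha\le2^{\|\alpha\|}$. Let $\mathcal I=\{\alpha:\|\alpha\|\le\Lambda\}$. Then

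$$|\mathcal I|\le\sum_\alpha2^{(\Lambda-\|\alpha\|)/b}\le2^{\Lambda/b}\prod_{\nu\ge1}\big(1-2^{-2^{\nu-1}}\big)^{-d}\le2^{\Lambda/b}4^d.$$

Hence $|\mathcal I|=n^{o(1)}$ and $|\mathcal I|\le2^{\Lambda/2}$.

**Truncation.** If $q=u+\xi(X)$ and $k=u'+\xi(X')$, then

$$e^{\beta\langle q,k\rangle/d}=e^{\beta\langle u,u'\rangle/d}E_{u,u'}(X,X'),$$

where

$$E_{u,u'}(X,X')=\exp\Big(\tfrac\beta d\big(\langle u,\xi(X')\rangle+\langle\xi(X),u'\rangle+\langle\xi(X),\xi(X')\rangle\big)\Big)=\sum_{\alpha,\alpha'}c^{u,u'}_{\alpha,\alpha'}X^\alpha X'^{\alpha'}.$$

Replacing $u$ and $u'$ by the all-ones vector gives a series whose coefficients dominate the $|c^{u,u'}_{\alpha,\alpha'}|$. Evaluate that series at $X_{a,\nu}=X'_{a,\nu}=2^{3\omega_\nu/2}$. Each coordinate of $\xi$ is then at most $2^{1-b/2}\le1$, so

$$\sum_{\alpha,\alpha'}\big|c^{u,u'}_{\alpha,\alpha'}\big|\,2^{3(\|\alpha\|+\|\alpha'\|)/2}\le\exp\big(3\beta\,2^{1-b/2}\big)\le e^{1/2}. \tag{2}$$

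By (2), restricting the series to $\mathcal I\times\mathcal I$ changes its value on chunk vectors by at most $2\cdot2^{-\Lambda/2}$. The same estimate of the exponent shows that $E_{u,u'}\in[1/2,2]$ on chunk vectors.

**A polynomial with short values.** Let $\mathcal K_{u'}$ be the set of indices of the keys with corner $u'$, and let $n_{u'}$ be its size. For the corners with $n_{u'}>0$, define

$$\mu_{u',\alpha'}=\frac1{n_{u'}}\sum_{j\in\mathcal K_{u'}}X(k_j)^{\alpha'}\bar v_j,\qquad\pi_{u,u'}=\frac{n_{u'}e^{\beta\langle u,u'\rangle/d}}{\sum_{u''}n_{u''}e^{\beta\langle u,u''\rangle/d}}.$$

For a query $q$ with corner $u$, we will apply (1) to

$$N(q)=\sum_{u'}\frac{\pi_{u,u'}}{n_{u'}}\sum_{j\in\mathcal K_{u'}}E_{u,u'}\big(X(q),X(k_j)\big)\bar v_j.$$

This vector satisfies $\|N(q)\|_\infty\le2$ and $N(q)_{d+1}\ge1/2$.

For each $\alpha\in\mathcal I$, choose $F_{u,\alpha}\in\mathbb Z^{d+1}$ that is within $1$, in every coordinate, of

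$$2^{2\Lambda}\sum_{u'}\sum_{\alpha'\in\mathcal I}\pi_{u,u'}\,c^{u,u'}_{\alpha,\alpha'}\,\mu_{u',\alpha'}.$$

Let $G_u(X)=\sum_{\alpha\in\mathcal I}F_{u,\alpha}X^\alpha$. Adding the truncation and rounding errors gives

$$\big\|2^{-2\Lambda}G_u(X(q))-N(q)\big\|_\infty\le2\cdot2^{-\Lambda/2}+|\mathcal I|\,2^{-\Lambda}\le3\cdot2^{-\Lambda/2}=o(\epsilon). \tag{3}$$

It is thus enough to compute the integer vector $G_u(X(q))$, whose entries have only $O(\Lambda)$ bits.

**Scatter.** The vectors $2^\ell n_{u'}\mu_{u',\alpha'}$ with $\alpha'\in\mathcal I$ are integral and bounded by $n2^{\ell+\Lambda}$. They are therefore determined by their residues modulo $O(L/\lambda)=O(dJ)$ primes of $\lambda$ bits. Enough such primes exist because $2^\lambda\ge L^2$, and a sieve finds them in time $o(n)$.

For each prime $p$, keep a table $T_p$ indexed by a corner and an element of $(\mathbb Z/p)^{dJ}$. Since $p^{dJ}\le n^{1/8}$, all tables together have at most $n^{1/4+o(1)}$ cells. A cell holds $d+1$ residues. These take $(d+1)\lambda\le L/4$ bits, so a cell is $O(1)$ words.

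Read each pair $(k_j,v_j)$ once and increment the counter of its corner $u'$. For each $p$, add $2^\ell\bar v_j$ modulo $p$ to $T_p[u',X(k_j)\bmod p]$. This costs $O(dJ)$ I/Os per key.

**Transform.** We recover the moments by Chinese remaindering from

$$2^\ell n_{u'}\mu_{u',\alpha'}\equiv\sum_yy^{\alpha'}T_p[u',y]\pmod p.$$

For each pair of corners, the required coefficients $c^{u,u'}_{\alpha,\alpha'}$ come from the powers up to $2\Lambda/b$ in the exponential series. Truncated multiplication computes them in time $\operatorname{poly}(|\mathcal I|,L)$. The weights $\pi_{u,u'}$ are needed to $O(L)$ binary places, and we compute them after subtracting the largest exponent. This gives every polynomial $G_u$.

Next choose $O(1+\Lambda/\lambda)$ primes of $\lambda$ bits, enough to determine $G_u(X(q))$. For each of them, tabulate $G_u(y)\bmod p$ for all corners $u$ and all $y\in(\mathbb Z/p)^{dJ}$. The entire phase takes at most $n^{1/4+o(1)}$ time and I/Os.

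**Gather.** Read each query once, and read one cell for each prime. Accumulate the Chinese remainder reconstruction in $d+1$ integers of $O(L)$ bits, then divide and write the output. Each prime and its reconstruction constant occupy $O(1)$ words and are loaded when needed. The number of I/Os per query is

$$O(d+\Lambda/\lambda)=O\big(d+dJ\Lambda/L\big). \tag{4}$$

All phases use $O(d)$ words of fast memory, and the total I/O cost is $O(ndJ)$. Each table access takes $O(dJ)$ word operations, so the time is $O(nd^2J^2)$. This proves the deterministic statement.

**The optimal bound.** Suppose that $\epsilon\ge n^{-1/\log L}$. Then $\Lambda=O(L/\log L)$, and (4) is $O(d)$. Only the scatter phase must be replaced.

Bucket the key indices by corner, using $O(nd)$ I/Os. From every nonempty bucket, draw $O(L/\epsilon^2)=n^{o(1)}$ independent uniform samples. Replace $\mu_{u',\alpha'}$ by the sample moments, which we compute directly in total time $o(n)$.

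The entries of $E_{u,u'}\bar v_j$ lie in $[-2,2]$. By Hoeffding's inequality, a given sample mean of such an entry is within $\epsilon/32$ of its bucket mean, except with probability $n^{-3}$. There are at most $n^2$ triples of a query, a corner and a coordinate. So with probability at least $1-1/n$, every $N(q)$ changes by at most $\epsilon/32$. Estimate (3) holds for the sampled version of $N(q)$, and (1) completes the proof. ∎

### 3.3 Cases II and III

The construction has two parameters. We divide the coordinates into groups of size $w$, as is done for tiling in [5]. We then copy each group often enough that no copy carries degree more than $s$. In [5], the cache limits the size of the groups. Here the limit is that a table must have at most $n$ cells, as in the Four Russians method [18].

**Key Lemma 3.1.** *Fix $\eta\in(0,1]$ and assume that $d,g,\ell\le L^{O(1)}$. For integers $1\le s\le g$ and $w\ge1$, put*

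$$m=\lceil d/w\rceil,\qquad h=\min\{g,\ m+\lfloor g/s\rfloor\},\qquad D=\min\{gw,\ d+gw/s\}.$$

*If $(2^{13}s^{1+\eta})^D\le n$, then all the vectors $\sum_jP(\beta\langle q_i,k_j\rangle/d)\bar v_j$ can be computed exactly in time*

$$\tilde O\left(n\binom{g+m}{m}(4s)^h\right).$$

By (1), these vectors solve Approximate Attention. It remains to choose $s$ and $w$.

**Proof of Theorem 1.4.** Take $\eta=s=1$ and $w=\lfloor L/(13g)\rfloor$. If $w=0$, then $2^{13g}>n$, and the quadratic algorithm already meets the bound.

Otherwise $D\le gw\le L/13$, so the key lemma applies. We have $w\ge L/(26g)$, and hence $m\le1+26dg/L$. Therefore

$$\binom{g+m}{m}4^h\le\big(4e(1+m/g)\big)^g\le\big(4e(2+26d/L)\big)^g.\qquad∎$$

**Proof of Theorem 1.2.** Let $Z=n^{1/d}$ and $\eta=\delta/5$. If $Z$ is below a suitable constant depending on $\delta$, the claimed bound is $\tilde O(n2^{O(g)})$ and follows from Theorem 1.4. Otherwise set

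$$s=\min\{g,\lfloor Z^{1-\delta/2}\rfloor\},\qquad w=\lfloor\eta ds/g\rfloor.$$

We show that the problem can be solved in time $\tilde O\big(n(2s)^{O(g/s)}\big)$.

If $w=0$, then $d\le m_0:=\lceil g/(\eta s)\rceil$. Thus $r\le\binom{g+m_0}{m_0}\le(e(1+\eta s))^{m_0}$, and the algorithm of Section 2.2 suffices.

If $w\ge1$, then $g/(\eta s)\le m\le3g/(\eta s)$ and $D\le(1+\eta)d$. Since $(1-\delta/2)(1+\eta)^2<1$ and $Z$ is large,

$$(2^{13}s^{1+\eta})^D\le\Big(2^{26}Z^{(1-\delta/2)(1+\eta)^2}\Big)^d\le Z^d=n.$$

The key lemma applies with $h=O(g/s)$ and $\binom{g+m}m\le(e(1+\eta s))^m$. This gives the stated time.

Finally, if $s=g$, the factor $(2s)^{O(g/s)}$ is polynomial in $L$. If $s<g$, then $\log(2s)/s=O(Z^{-(1-\delta)})$. ∎

**Proof of Corollary 1.3.** For part 1, let $y=L/d$ and use $\delta=1/2$. The exponent in Theorem 1.2 is $O(g2^{-y/2})$, and we must show that it is $o(\log r)$.

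- If $g\ge d$, then $\log r\ge d$. The ratio is $O\big((g/L)\,y2^{-y/2}\big)=o(1)$.
- If $g<d$, then $\log r\ge g\log(1+d/g)$. The ratio is $O\big(2^{-y/2}/\log(1+d/g)\big)$. This tends to zero, because one of $y$ and $d/g$ is at least $\sqrt{L/g}\to\infty$.

For part 2, we have $g=O(L)$ and $n^{1/d}\ge L^{1/(1-\delta)}$. Apply Theorem 1.2 with $\delta/2$. ∎

### 3.4 The lower bound

A table with $S$ cells cannot resolve every coordinate finely. If each coordinate is restricted to two random values, the table ignores, on average, at least about an $S^{-1/d}$ fraction of the coordinates. Many queries on the resulting cube then read the same cell.

On the other hand, the keys and values can encode an independent bit at every point of Hamming weight $h$ in this cube. Comparing the number of encoded bits with the number of cells read gives Theorem 1.5. Appendix B contains the proof.

## 4 Discussion and Conclusion

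We have shown that the number of polynomial features does not govern the time or the I/O cost of Approximate Attention. Slightly below logarithmic dimension, a cache for a constant number of tokens gives optimal or nearly optimal I/O. In the whole Alman–Song regime, the factor $r$ can be replaced by $r^{o(1)}\operatorname{polylog}n$.

The constructions have other uses. In Case I, the tables form a summary of a fixed context in at most $n^{1/4+o(1)}$ words, and each later query reads $O(d\log2d)$ of them. Also, Steps 3 and 4 in Appendix A.2 do not depend on the origin of the coefficients. They evaluate any integer polynomial of total degree $g$ in $O(\log n)$ variables at $n$ integer points in time $\tilde O(n2^{O(g)})$, provided that $g$ and all bit lengths are polylogarithmic.

Several questions remain open. We do not know whether the factor $\log 2d$ can be removed at full inverse-polynomial precision. Theorem 1.5 counts lookups in a restricted class, so it does not exclude an $\tilde O(n)$ algorithm of another kind for $d=\Theta(\log n)$. We have not treated causal masks. Finally, our bounds are asymptotic, and we make no claim of a speedup at present context lengths.

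## Appendix A. Proof of Key Lemma 3.1

In this appendix, $[0,R)$ denotes a range of integers.

### A.1 Reducing to a small grid

The following lemma expresses a polynomial value as a combination of values on a small grid. Each round of its proof is a Toom-style interpolation [19] that roughly halves the length of the entries. Rounds with long entries can treat many blocks together, and this keeps the total number of terms small.

**Lemma A.1.** *Fix $\eta\in(0,1]$, and let $s,h,R$ be positive integers. Divide $D'$ variables into at most $h$ blocks, and prescribe a degree of at most $s$ for each block. There are an integer $A$ with $s<A\le2^{13}s^{1+\eta}$, rationals $c_1,\dots,c_t$, and maps $\psi_\sigma:[0,R)^{D'}\to[0,A)^{D'}$ acting on each coordinate separately, such that*

$$t\le(4s)^hR^{12/\eta}$$

*and*

$$F(z)=\sum_{\sigma=1}^tc_\sigma F(\psi_\sigma(z)) \tag{5}$$

*for all $z\in[0,R)^{D'}$ and all polynomials $F$ that are homogeneous of the prescribed degree in every block.*

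*The $c_\sigma$ have a common denominator. Its length, and the time to compute any $c_\sigma$ or $\psi_\sigma(z)$, are polynomial in $D',h,s,\log R$.*

**Proof.** Set

$$\kappa=\lceil\sqrt s\rceil,\qquad\rho=\lceil(2s)^{\eta/10}\rceil\ge2,\qquad W_j=\kappa\rho^{2^j+j+4},\qquad A=W_0^2=\kappa^2\rho^{10}.$$

We have $s\le\kappa^2\le4s$ and $\rho^{10}\le2^{11}s^\eta$, which gives the bounds on $A$.

Let $j^*\ge0$ be least with $W_{j^*}^2\ge R$. We perform rounds $j=j^*,\dots,1$. Round $j$ replaces a point with entries in $[0,W_j^2)$ by points with entries in $[0,W_{j-1}^2)$.

*One round.* Collect the blocks into at most $\lceil h/4^j\rceil$ bundles of at most $4^j$ blocks each. In one bundle, $F$ is homogeneous of some degree $\Delta\le4^js$. Write the entries of this bundle as $y+W_jy'$, where $y$ and $y'$ have entries in $[0,W_j)$. With the other bundles fixed,

$$f(a,b)=F(\dots,ay+by',\dots)$$

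is a binary form of degree $\Delta$, and the value we need is $f(1,W_j)$.

Let $B=2^{j+1}\kappa$. The number of coprime pairs in $\{1,\dots,B\}^2$ is at least

$$B^2\Big(1-\sum_{i\ge2}i^{-2}\Big)>\frac{B^2}4\ge\Delta.$$

Choose $\Delta+1$ of them, $(a_0,b_0),\dots,(a_\Delta,b_\Delta)$. No two are proportional, so Lagrange interpolation gives

$$f(1,W_j)=\sum_{i=0}^\Delta f(a_i,b_i)\prod_{i'\ne i}\frac{a_{i'}W_j-b_{i'}}{a_{i'}b_i-b_{i'}a_i}. \tag{6}$$

The coefficients depend on neither $F$ nor $z$. Each entry of $a_iy+b_iy'$ depends only on the corresponding old entry. It is nonnegative and smaller than

$$2BW_j=2^{j+2}\kappa^2\rho^{2^j+j+4}\le\kappa^2\rho^{2^j+2j+6}=W_{j-1}^2.$$

Applying (6) to every bundle in turn completes the round. Composing the rounds gives (5).

*The number of terms.* Round $j$ multiplies the number of terms by at most $(2s\cdot4^j)^{h/4^j+1}$. The exponents $h/4^j$ contribute at most

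$$\prod_{j\ge1}(2s\cdot4^j)^{h/4^j}=(2s)^{h/3}4^{4h/9}\le(4s)^h.$$

If $j^*\ge1$, minimality gives $\rho^{2^{j^*}}\le W_{j^*-1}^2<R$. The remaining factors therefore contribute

$$\prod_{j=1}^{j^*}(2s\cdot4^j)\le\rho^{10j^*/\eta+j^*(j^*+1)}\le\rho^{12\cdot2^{j^*}/\eta}\le R^{12/\eta}.$$

*Bit lengths.* For a common denominator, multiply all the denominators in (6), over all bundles and rounds. In every round, $\Delta\le hs$ and $2^j\le\log R$. The claims about lengths and running time follow. ∎

### A.2 The algorithm

**Small integer inputs.** After clearing denominators, we must compute $\sum_jP'(\langle q_i,k_j\rangle)\bar v_j$, where the polynomial $P'$ and all the vectors are integral. The inputs and outputs have $L^{O(1)}$ bits. The outputs are therefore determined by their residues modulo $L^{O(1)}$ primes of magnitude $L^{O(1)}$.

For each such prime $p$, reduce the entries of $Q$ and $K$ to $[0,p)$. Solve the resulting instance over the integers, and reduce its output modulo $p$. At the cost of a factor $L^{O(1)}$, we may thus assume that all queries and keys lie in $[0,R)^d$ with $R=L^{O(1)}$. Write

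$$P'(\langle q,k\rangle)=\sum_{|\alpha|\le g}C_\alpha q^\alpha k^\alpha,$$

where $C_\alpha$ is a coefficient of $P'$ times a multinomial coefficient.

**Profiles.** Partition the coordinates into groups $\Gamma_1,\dots,\Gamma_m$ of size at most $w$. The *profile* of $\alpha$ is the vector $\gamma$ with $\gamma_i=\sum_{a\in\Gamma_i}\alpha_a$. There are $\binom{g+m}m$ profiles, and we compute the contribution of each one separately.

Fix a profile $\gamma$. Make $\lceil\gamma_i/s\rceil$ copies of the group $\Gamma_i$, and call each copy a block. Let $z(x)$ be the vector of copied coordinates of $x$. Since

$$\lceil\gamma_i/s\rceil\le\min\{\gamma_i,\ 1+\lfloor\gamma_i/s\rfloor\},$$

there are at most $h$ blocks, and $z(x)$ has $D'\le D$ coordinates.

For a monomial $x^\alpha$ with profile $\gamma$, list its $\gamma_i$ factors from $\Gamma_i$ in order. Assign the first $s$ factors to the first copy, the next $s$ to the second copy, and so on. This defines an injective map $\alpha\mapsto\alpha^*\in\{0,\dots,s\}^{D'}$ with $x^\alpha=z(x)^{\alpha^*}$. The degree of $z^{\alpha^*}$ in each block is at most $s$ and depends only on $\gamma$.

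Apply Lemma A.1 to these blocks and degrees. By the hypothesis of the key lemma, the grid $[0,A)^{D'}$ has at most $n$ points.

**Processing a profile.**

1. Start with a zero table $T$ on the grid. For every key $j$ and every $\sigma$, add $c_\sigma\bar v_j$ to $T[\psi_\sigma(z(k_j))]$.

2. Compute $\hat T[\theta]=\sum_yy^\theta T[y]$ for all $\theta\in\{0,\dots,s\}^{D'}$. Applying (5) to the monomial $z^{\alpha^*}$ shows that
$$\hat T[\alpha^*]=\sum_jk_j^\alpha\bar v_j=H_\alpha .$$

3. Tabulate $F(y)=\sum_\alpha C_\alpha H_\alpha y^{\alpha^*}$ on the grid, where the sum is over the monomials with profile $\gamma$.

4. For every query $i$, add $\sum_\sigma c_\sigma F(\psi_\sigma(z(q_i)))$ to output row $i$. By (5), this equals $\sum_\alpha C_\alpha H_\alpha q_i^\alpha$, the contribution of the profile.

**Cost.** Steps 1 and 4 make $O(nt)$ table accesses. Steps 2 and 3 apply a Kronecker power of the $(s+1)\times A$ matrix $(y^i)_{i,y}$ or of its transpose. Applying this matrix along one axis at a time [20] takes $O(D'A^{D'+1})=\tilde O(n)$ vector operations. The profile contains at most $(s+1)^{D'}\le n$ monomials.

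All numbers have $L^{O(1)}$ bits when written over the common denominators. Each profile therefore takes time $\tilde O(nt)=\tilde O(n(4s)^h)$. Summing over the profiles proves the key lemma. ∎

## Appendix B. Proof of Theorem 1.5

Consider a scheme with $t$ lookups and cells of $W$ bits. Put $\theta=1-S^{-1/d}$. Since $S\ge n$, we have $\theta\ge\frac12\min\{1,L/d\}$. Together with $d\ge L/\log L$ and the definition of $h$, this gives

$$1\le h\le\frac{d\theta}2,\qquad(4dh)^h\le(dL)^h\le n^{1/4}. \tag{7}$$

### B.1 Queries that read few cells

Let $h'$ be the power of two with $h\le h'<2h$. Independently for each coordinate $a$, choose a uniformly random ordered pair $(x_a^0,x_a^1)$ of distinct points of $\{0,1/h',\dots,h/h'\}$. For each $U\subseteq\{1,\dots,d\}$ of size $h$, define the query

$$q^U_a=\begin{cases}x_a^1,&a\in U,\\x_a^0,&a\notin U.\end{cases}$$

Fix a table $\sigma$. Let $Y_\sigma$ be the set of coordinates $a$ with $\psi_{\sigma,a}(x_a^0)\ne\psi_{\sigma,a}(x_a^1)$, and let $p_a=\Pr[a\in Y_\sigma]$.

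Two independent uniform points have the same image with probability at least $1/S_{\sigma,a}$. Conditioning on the points being distinct gives

$$p_a\le(1+1/h)(1-1/S_{\sigma,a}).$$

We have $\prod_aS_{\sigma,a}\le S$. By the inequality of arithmetic and geometric means, the average of the $p_a$ is therefore at most $\theta'=(1+1/h)\theta$.

The cell read by $q^U$ depends only on $U\cap Y_\sigma$. All the queries $q^U$ together thus read at most $\sum_{j\le h}\binom{|Y_\sigma|}j$ cells of this table. By independence, the expectation of $\binom{|Y_\sigma|}j$ is the $j$-th elementary symmetric polynomial in the $p_a$. Maclaurin's inequality bounds it by $\binom dj\theta'^j$.

These bounds are nondecreasing for $j\le h$, since (7) gives $(d-j)\theta'\ge d\theta/2\ge j+1$ whenever $j<h$. Summing over $j$ and $\sigma$, we can fix the pairs so that the queries $q^U$ together read at most

$$t\cdot e(h+1)\binom dh\theta^h \tag{8}$$

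cells. This set of cells does not depend on $K$ or $V$.

### B.2 Encoding one bit per query

Choose an arbitrary sign $\chi_{U'}\in\{\pm1\}$ for every set $U'$ of size $h$. For each $U'$ and each $T\subseteq U'$, create the key $\mathbf 1_T$. Give it a value vector whose first coordinate is

$$\chi_{U'}(-1)^{|U'\setminus T|}\exp\Big(-\frac1d\sum_{a\in T}x_a^0\Big)\in[-1,1]$$

and whose other coordinates are zero.

There are $\binom dh2^h\le n^{1/4}$ such key–value pairs. Repeat each of them $\lfloor n^{3/4}\rfloor$ times, and pad with zero keys and values to obtain $n$ rows. For a query $q$, the numerator of the first output coordinate is

$$\lfloor n^{3/4}\rfloor\sum_{U'}\chi_{U'}\prod_{a\in U'}\Big(e^{(q_a-x_a^0)/d}-1\Big).$$

At $q=q^U$, only the term $U'=U$ is nonzero. Since $|e^x-1|\ge|x|/2$ on $[-1,1]$, each of its factors has magnitude at least $1/(4dh)$. By (7), their product has magnitude at least $n^{-1/4}$.

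The denominator of attention is at most $en$. The output therefore has magnitude at least $n^{-1/2}/(2e)$, and its sign is $\chi_U$ times a known sign. Rounding the values to multiples of $2^{-\lceil L\rceil}$ and allowing error $1/n$ do not change this sign.

Hence the contents of the cells counted in (8) determine all $\binom dh$ signs. It follows that

$$W\cdot t\cdot e(h+1)\binom dh\theta^h\ge\binom dh,$$

and so

$$t\ge\frac{(1-S^{-1/d})^{-h}}{e(h+1)W}.$$

Since $h$ and $W$ are at most $L^{O(1)}$, this proves the theorem. ∎
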